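# Optimal Timely Coordination Without a Shared Clock Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ε-coordination problem, the agents of a network must respond to an external input within ε time units of one another. For agents that share a clock, Gonczarowski gave a simple solvability criterion and an optimal response algorithm. He asked what becomes of this theory when the clock is not shared.

We show that neither has an algorithmic counterpart in the classical model of clock synchronization, where time is continuous, local clocks do not drift, nothing fails, and the delay of each link lies in a known closed interval of length one.

For acyclic networks with identical one-way links, we prove that solvability is undecidable and that the optimal precision can be transcendental. On one such network, the optimal precision is an integer and is attained by a protocol, but by no computable protocol. For complete two-way networks with unequal nominal delays, we prove that the optimal worst-case response time cannot be approximated within any additive constant, and that computable protocols can fall short of it by an arbitrary amount.

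In contrast, every ε above the optimal precision is achieved by a finite table, and in discrete time solvability is PSPACE-complete.

## 1 Introduction

Agents whose clocks have unknown offsets must infer those offsets from the arrival times of messages. Different agents see different messages. Each must therefore time its action according to what the others might have seen, what they consider possible for still others, and so on. This work studies how complicated that reasoning can become.

### 1.1 An Informal Example

**Example 1.1.** A theatre's lighting console is connected to its lamps by a network of one-way cables. Each cable delivers a message in one to two milliseconds. Every device has a perfect stopwatch and can relay messages. When the operator presses a button, all devices should flash as nearly together as possible.

If the devices share a clock, then the console announces a sufficiently late time, and all flash at once. This is the simplest case of the timely-coordinated response problem of Gonczarowski [1] and of Gonczarowski and Moses [2].

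If they do not, then two lamps fed only by the console may flash a millisecond apart, however they are programmed. The theatre must settle for what Halpern and Moses [3] call ε-coordination. Further cables supply further information. A device fed by both lamps that receives their relayed cues two milliseconds apart can deduce all four delays exactly. Whether it can use this information depends on what the less informed devices do.

With two-way cables, all measurements can be gathered in one place. The best ε was found by Lundelius and Lynch [4] for complete networks, and was expressed by a finite optimization problem for general ones by Halpern, Megiddo and Munshi [5]. Gathering takes time, however, and with one-way cables it may be impossible. The theatre would like the most precise program for one-way cables, and the fastest program of a given precision for two-way cables. We show that it may be unable to obtain a program that matches the optimum in either case.

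### 1.2 Overview

The analysis of [1] proceeds on two levels. On the abstract level, an optimal protocol responds upon attaining a fixed point, later named timely common knowledge. On the concrete level, with a shared clock, this rule becomes an algorithm, and both solvability and the optimal worst-case response time can be read off the network [1, Chapter 9]. Section 11.3 of [1] asks whether this machinery extends to models without a shared clock.

Our contributions are the following. They concern drift-free clocks and, except where stated, continuous time.

1. There is a finite acyclic network on which no algorithm attains the optimal precision, although a protocol does. On acyclic networks, solvability is undecidable and the optimal precision can be transcendental (Theorem 4.3).
2. On complete two-way networks with unequal nominal delays, the optimal response time can be neither computed nor, in general, attained by an algorithm (Theorem 4.4).
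3. Both results follow from a universality theorem: the maximum cycle mean of any piecewise-linear function, if nonnegative, is encoded in the optimal precision of some network (Theorem 7.2).
4. Any positive slack above the optimal precision makes a finite table sufficient. In discrete time, solvability is PSPACE-complete (Theorems 9.1 and 9.2).

Undecidability is known for distributed problems whose input includes a task or a specification [12, 13]. In Theorem 4.3 the task is always to act at about the same time, and the input is an unweighted graph and an integer.

Sections 2–4 give the definitions and the main statements. Section 5 characterises solvability by chains of shifted runs. Section 6 makes such chains simulate a machine, and Section 7 programs that machine. Section 8 deduces the main theorems. Sections 9 and 10 treat the cases in which algorithms do exist.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the maximum norm.

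A function is *piecewise linear* (PL) if it is built from affine functions with rational coefficients by finitely many sums, rational multiples, maxima and minima. Such functions are closed under composition. From an expression for one, we can compute an integer Lipschitz constant and, by distributivity, a representation as a maximum of minima of affine functions.

A real function is *computable* if an algorithm approximates it to any requested accuracy at any rational point of its domain.

## 3 A Model Without a Shared Clock

A *network* is a finite directed graph $(I,E)$ of agents and links, with a *root* $o$ from which every agent is reachable. Each link $e$ has a positive integer *nominal delay* $a_e$. A message sent over $e$ is delivered after some real delay in $[a_e,a_e+1]$. The part of this delay above $a_e$ is its *excess*. All agents know the network.

The root wakes upon an external input, whose real time we take to be $0$. Every other agent wakes upon its first message. An agent's clock shows the exact time since it woke.

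A *protocol* determines, from the messages an agent has received and their local arrival times, which messages it sends and when it *responds*. An agent sends finitely many messages in any bounded interval. There is no other restriction on messages or on local computation.

For $d\in[0,1]^E$, the *stationary run* of $d$ is the run in which every message over each link $e$ has excess $d_e$. Given a protocol, $t_i(d)$ denotes the real time at which agent $i$ responds in this run.

## 4 Optimal Coordination

**Definition 4.1.** A protocol solves *ε-coordination* if in every run each agent responds exactly once, and every two responses are at most ε apart. Its *worst-case response time* is the supremum of the response times over all agents and runs. The *optimal precision* $\varepsilon^*$ of a network is the infimum of those ε for which a solution exists.

This is timely-coordinated response [1] with a constant constraining function.

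**Definition 4.2.** A solution is *computable* if each function $t_i$ is computable.

The requirement is weak. It holds for any protocol that a program can simulate on rational delays.

**Theorem 4.3 (Optimal Precision).** *Consider acyclic networks in which every link has delays in $[1,2]$.*

1. *There is such a network for which $\varepsilon^*$ is an integer and $\varepsilon^*$-coordination has a solution, but no computable solution.*
2. *Deciding whether ε-coordination is solvable, given such a network and an integer ε, is $\Pi^0_1$-complete. In particular, it is undecidable.*
3. *There is such a network for which $\varepsilon^*$ is transcendental.*

Call a network *complete and symmetric* if every two agents are linked in both directions, with $a_{ij}=a_{ji}$. Here $1$-coordination is easy. The root sends a message to everyone, and each agent waits long enough to compensate for its nominal delay.

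**Theorem 4.4 (Optimal Response Time).** *Fix $\gamma\in\mathbb N$. Consider instances consisting of a complete and symmetric network and positive integers $\varepsilon$ and $T$.*

1. *There is an instance in which some solution of ε-coordination has worst-case response time at most $T$, while that of every computable solution exceeds $T+\gamma$.*
2. *No algorithm distinguishes the instances having a solution with worst-case response time at most $T$ from those having none with worst-case response time at most $T+\gamma$.*

Both theorems are proved in Section 8.

## 5 The Shifting Approach

### 5.1 Background

Shifting runs in time is the standard method for lower bounds in clock synchronization [4, 5]. It has given closed formulas for several topologies [8, 9]. Attiya, Herzberg and Rajsbaum [6] express the best precision in a given run, with all views available, as a maximum cycle mean. Patt-Shamir and Rajsbaum [7] determine what a single view reveals about time. Related work treats one-sided constraints without any clocks [10], and approximate coordination under random delays [11].

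The criterion below combines shifting with the idea of [1, Chapter 5] of solving timing constraints by extremal paths. We must keep track of the fact that each agent sees only part of the network.

**Definition 5.1.** Let $A_i$ be the set of agents from which $i$ is reachable, including $i$, and let $E_i$ be the set of links entering agents of $A_i$. We call $d'$ an *$i$-shift of $d$ by $s$* if there is $\sigma\in\mathbb R^{A_i}$ with $\sigma_o=0$, $\sigma_i=s$ and
$$d'_e-d_e=\sigma_v-\sigma_u\qquad\text{for every }e=(u,v)\in E_i.$$

No condition is imposed outside $E_i$. If $d,d'\in[0,1]^E$, then σ changes by at most $1$ along each link of $E_i$.

**Lemma 5.2 (Shifting [4]).** *If $d'$ is an $i$-shift of $d$ by $s$, then $t_i(d')=t_i(d)+s$ under every protocol.*

*Proof.* The agents of $A_i$ hear only from one another. In the stationary run of $d$, move all events of each $v\in A_i$ by $\sigma_v$ in real time. Local histories are unchanged, the root still wakes at $0$, and the excesses become those of $d'$. By determinism, this is the stationary run of $d'$ restricted to $A_i$. ∎

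### 5.2 A Solvability Criterion

A *chain* is a sequence $d^0,\dots,d^n\in[0,1]^E$, together with agents $i_1,\dots,i_n$, such that each $d^k$ is an $i_k$-shift of $d^{k-1}$, say by $s_k$. It is *closed* if $d^n=d^0$.

**Lemma 5.3.** *For every network and every $\varepsilon\ge0$, the following are equivalent.*

1. *ε-coordination is solvable.*
2. *Every closed chain satisfies $\sum_k(s_k-\varepsilon)\le0$.*
3. *There is $V:[0,1]^E\to[0,\varepsilon]$ such that, for every agent $i$,*
$$V(d')-V(d)\ge s-\varepsilon\quad\text{whenever $d'$ is an $i$-shift of $d$ by $s$.}\tag{1}$$

*Proof.* 1 ⇒ 2. Put $V(d)=\min_j t_j(d)$. By Lemma 5.2,
$$V(d')\ge t_i(d')-\varepsilon=t_i(d)+s-\varepsilon\ge V(d)+s-\varepsilon.$$
Any real function satisfying (1) yields condition 2, by summing along the chain.

2 ⇒ 3. Let $V(d)$ be the supremum of $\sum_k(s_k-\varepsilon)$ over all chains ending at $d$, including the chain with no steps. Then $V\ge0$. Since $A_o\subseteq A_i$, every $i$-shift is an $o$-shift by $0$. Being an $o$-shift is an equivalence relation, so every chain can be closed by one step with shift $0$. Hence $V\le\varepsilon$. Appending a step to a chain gives (1).

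3 ⇒ 1. Upon waking, each agent sends a probe over each outgoing link. The recipient of the probe over $e$ floods the network with its local arrival time $\psi_e$. Let the integer $T_0$ bound the real time by which all this flooding ends. By then, agent $i$ holds $\psi_e$ for every $e\in E_i$.

An *explanation* for $i$ is a pair $(d',\omega')\in[0,1]^E\times\mathbb R^{A_i}$ with $\omega'_o=0$ and
$$\psi_e=\omega'_u+a_e+d'_e-\omega'_v\qquad\text{for every }e=(u,v)\in E_i.$$
Agent $i$ responds at local time $T_0+\sup\,(V(d')-\omega'_i)$, where the supremum is over all explanations.

Consider any run. Let $d$ list the excesses of the probes, and let ω list the waking times. Then $(d,\omega)$ is an explanation. In any other explanation, $d$ is an $i$-shift of $d'$ by $\omega_i-\omega'_i$, so (1) gives
$$V(d')+\omega_i-\omega'_i\le V(d)+\varepsilon.$$
Every response therefore falls in the real interval $[T_0+V(d),\,T_0+V(d)+\varepsilon]$. In particular, no response is due before the information that determines it has arrived. ∎

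**Corollary 5.4.** *The optimal precision is the supremum of the mean shift over nonempty closed chains, and some protocol attains it. For rational ε, unsolvability is recursively enumerable.*

*Proof.* The first statement restates the equivalence of conditions 1 and 2. For the second, maximizing $\sum_k s_k$ over closed chains with a fixed sequence of agents is a rational linear program. Enumerate these sequences. ∎

**Remark 5.5.** Theorem 4.3 also holds for clock synchronization. Agents that reset their logical clocks upon responding are ε-synchronized. Conversely, given a synchronization protocol, let $t_i(d)$ be the real time at which the final logical clock of $i$, extrapolated if necessary, reads zero. These times satisfy Lemma 5.2 and lie within ε of one another, which is all that the lower bounds use.

## 6 Networks as Machines

Along a chain, each agent in turn changes the delays in a way that it cannot detect. We use some of the delays as memory, and design agents whose undetectable changes act as instructions.

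### 6.1 Shift Machines

**Definition 6.1.** A *shift machine* has finitely many *registers* and finitely many *operations*. Each register $r$ has a positive integer capacity $u_r$, except for a special register $o$ of capacity $0$. A *state* is a vector $x\in\prod_r[0,u_r]$. Each operation α has:

- a set of *ties*, which are ordered pairs $(r,r')$ of distinct registers;
- a finite nonempty set of *pulls*, which are pairs $(r,c)$ of a register and an integer.

Let $x,x'$ be states and put $\Delta=x'-x$. The pair $(x,x')$ is an *α-move* if $|\Delta_r-\Delta_{r'}|\le2$ for every tie $(r,r')$ of α. The move is *proper* if $\Delta_r-\Delta_{r'}\in\{0,2\}$ for every such tie. Its *gain* is
$$\min\{\Delta_r+c:(r,c)\text{ is a pull of }\alpha\}.$$
An *execution* is a finite sequence of moves, labelled by their operations, each starting where the previous one ended. Its *λ-gain* is its total gain minus λ times its length.

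Registers that α does not mention may change arbitrarily in an α-move.

**Lemma 6.2.** *From a shift machine and a positive integer $B$, one can compute a rooted acyclic graph, a positive integer ε, a sink $z_\alpha$ for each operation α, and a map $x\mapsto d(x)$ from states to $[0,1]^E$. For any nominal delays, they satisfy the following.*

1. *If $\lambda\ge0$ and every execution has λ-gain at most $B$, then $(\varepsilon+\lambda)$-coordination is solvable.*
2. *Let $\lambda\in\mathbb R$. Suppose that in every stationary run of some protocol, all sinks respond within $\varepsilon+\lambda$ of one another. Put $\tau_\alpha(x)=t_{z_\alpha}(d(x))$. Then for every proper α-move $(x,x')$ of gain $g$ and every $\beta\ne\alpha$,*
$$\tau_\beta(x')\ge\tau_\alpha(x)+g-\lambda.$$

*Proof.* Let $\bar u$ be the largest capacity, and let $\bar c$ be the largest absolute value of a pull constant. Put $R=2\bar u+\bar c+2$ and $\varepsilon=3R+B$. All paths below are directed and have new interior agents.

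Register $o$ is represented by the root. Every other register $r$ is represented by an agent $r$ at the end of a *register path* of $u_r$ links from the root. For each operation α, add the following *private* part:

- an agent called the *collector*;
- for each pull $(r,c)$, a path of $R+c$ links from $r$ to the collector;
- for each tie $(r,r')$, an agent $w$, links $(r,w)$ and $(r',w)$, and a path of $2R$ links from $w$ to the collector;
- a *tail* of $\varepsilon-R$ links from the collector to a new sink $z_\alpha$.

*Part 1.* For $d\in[0,1]^E$, let $x(d)$ list the total excesses on the register paths. Let $V(d)\in[0,B]$ be the supremum of the λ-gains of executions ending at $x(d)$, including the empty one. It suffices to verify (1) with $\varepsilon+\lambda$ in place of ε. Let $d'$ be an $i$-shift of $d$ by $s$, with witness σ.

Suppose that $i$ is on no tail. Then $i$ is at most $3R$ links from the root, so
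$$s-\varepsilon-\lambda\le-B\le V(d')-V(d).$$

Suppose that $i$ is on the tail of α, possibly as its collector. Put $\Delta=x(d')-x(d)$. Then $\sigma_r=\Delta_r$ for each register mentioned by α. For each tie $(r,r')$, both $\sigma_r$ and $\sigma_{r'}$ are within $1$ of $\sigma_w$. Thus $(x(d),x(d'))$ is an α-move, say of gain $g$. Following the path of any pull $(r,c)$ and then the tail gives
$$s\le\Delta_r+(R+c)+(\varepsilon-R).$$
Hence $s-\varepsilon-\lambda\le g-\lambda\le V(d')-V(d)$.

*Part 2.* To *load* a path with an amount $t$, give excess $1$ to its first $\lfloor t\rfloor$ links, any remainder to the next link, and $0$ to the rest. In $d(x)$, the path of each register $r$ is loaded with $x_r$. The link $(r,w)$ of each tie $(r,r')$ has excess $1$, and all other private links have excess $0$.

Given the move, obtain $d^+$ from $d(x')$ by changing only the private links of α:

- For each tie, put $\eta=(\Delta_r-\Delta_{r'})/2\in\{0,1\}$. Give $(r,w)$ excess $1-\eta$ and $(r',w)$ excess η. Load the path from $w$ with $R+g-\Delta_r+\eta$.
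- Load the path of each pull $(r,c)$ with $R+g-\Delta_r$.
- Give every link of the tail excess $1$.

These loads are nonnegative and fit their paths, since $|g|\le\bar u+\bar c$, $|\Delta_r|\le\bar u$, and $g\le\Delta_r+c$ for each pull.

Now $d^+$ is a $z_\alpha$-shift of $d(x)$ by $\varepsilon+g$. Indeed, shift each register $r$ by $\Delta_r$, each agent $w$ by $\Delta_r-\eta=\Delta_{r'}+\eta$, and the collector by $R+g$, and extend these shifts along the paths. By Lemma 5.2,
$$t_{z_\alpha}(d^+)=\tau_\alpha(x)+\varepsilon+g.$$
The vectors $d^+$ and $d(x')$ agree on $E_{z_\beta}$, so $t_{z_\beta}(d^+)=\tau_\beta(x')$. These two responses are at most $\varepsilon+\lambda$ apart. ∎

### 6.2 Enforcing an Order of Operations

In an execution, operations may occur in any order. We next make deviations from a prescribed order unprofitable. A complete reversal of the order cannot be penalized, but it turns out to be harmless.

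**Definition 6.3.** A *program* is a shift machine in which each operation has an *index* in $\mathbb Z_K$, where $K\ge4$, together with a successor relation $\alpha\to\beta$ that always increases the index by $1$. An execution is *scheduled* if each of its operations after the first is a successor of the previous one.

**Lemma 6.4.** *Let $B,C$ be positive integers, and let $\mathcal M$ be a program in which every move has gain at most $C$. One can compute a shift machine $\mathcal M'$ with the same operations and additional registers, and an integer setting $\xi_\alpha$ of these registers for each operation α, such that:*

1. *If $\lambda\ge0$ and all scheduled executions of $\mathcal M$ have λ-gain at most $B$, then so do all executions of $\mathcal M'$.*
2. *If $\alpha\to\beta$ and $(x,x')$ is a proper β-move of $\mathcal M$, then $((x,\xi_\alpha),(x',\xi_\beta))$ is a proper β-move of $\mathcal M'$ with the same gain.*

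*Proof.* Put $M=3(B+C)\ge6$. Every new register has capacity $M$, and every new pull has constant $C-M$. We add two kinds of registers.

- For each set $\{\alpha,\beta\}$ of one or two operations, neither a successor of the other, a register $Y_{\alpha\beta}$ is pulled by α and β.
- For each $k\in\mathbb Z_K$, a register $N_k$ is pulled by the operations of index $k$. The operations of index $k\pm1$ receive the tie $(N_k,o)$.

*Part 1.* Call a move *strong* if it raises each new register that it pulls by more than $2M/3$. Any other move has gain at most $C-M/3=-B$.

Two consecutive strong moves cannot pull the same new register. Hence the operation of one is a successor of the operation of the other. Three consecutive strong moves cannot have indices $k,\,k\pm1,\,k$, for they would raise $N_k$ by more than $4M/3-2\ge M$. A stretch of strong moves therefore follows the successor relation either forward throughout or backward throughout.

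Deleting the new registers from such a stretch gives an execution of $\mathcal M$ whose gains are no smaller. In the forward case it is scheduled. In the backward case, reverse it and replace each state $x$ by $u-x$, where $u$ is the vector of capacities. This preserves Δ in each move and produces a scheduled execution. In both cases the stretch has λ-gain at most $B$.

Consecutive maximal stretches are separated by a move of gain at most $-B$, and the claim follows.

*Part 2.* For α of index $k$, let $\xi_\alpha$ equal $M$ on $N_k$, on $N_{k-1}$ and on the $Y$-registers pulled by α. Let it equal $0$ elsewhere.

If $\alpha\to\beta$, then α and β pull no common $Y$-register. So in passing from $\xi_\alpha$ to $\xi_\beta$, each new register pulled by β rises from $0$ to $M$. It contributes $C$ to the minimum, which leaves the gain unchanged. The tied registers $N_k$ and $N_{k+2}$ stay at $M$ and $0$ respectively, since $K\ge4$. ∎

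## 7 A Universality Theorem

**Definition 7.1.** Let $G$ be a PL function on $[0,1]^m\times[0,1]^m$. Let $\mu(G)$ be the least $\mu\ge0$ such that
$$\sum_{s=1}^nG(y^{s-1},y^s)\le n\mu\qquad\text{for every cycle }y^0,\dots,y^n=y^0.$$
A *potential* for $G$ is a real function $U$ such that $U(y')-U(y)\ge G(y,y')$ for all $y,y'$.

If $G$ has a potential, then $\mu(G)=0$. By rescaling, the cube may be replaced by any box with rational corners.

**Theorem 7.2 (Universality).** *From $G$ one can compute a rooted acyclic graph, a positive integer ε and a positive rational ν such that, for any nominal delays:*

1. *$\varepsilon^*=\varepsilon+\nu\,\mu(G)$.*
2. *If in every stationary run of some protocol all sinks respond within ε of one another, then $G$ has a Lipschitz potential. If the response times of the sinks are computable, then so is this potential.*

The rest of this section proves the theorem.

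### 7.1 Normalizing the Function

Write $G$ as a maximum of functions $G_q$, for $q=1,2,\dots$, each a minimum of affine functions. Let κ be an integer Lipschitz constant of $G$, and include in the maximum the further function
$$G_0(y,y')=-\kappa\|y-y'\|.$$
This does not change μ. A cycle that uses only $G_0$ has nonpositive sum. In any other cycle, the $G_0$-steps can be absorbed into preceding steps without lowering the sum, since $G(y,y')+G_0(y',y'')\le G(y,y'')$ for the original $G$. Every potential for the enlarged function is a Lipschitz potential for the original one.

Next, multiply by a positive integer $D$ that clears all denominators, and add a large integer multiple of $\sum_i(y_i-y'_i)$. This multiplies μ by $D$. It transforms potentials invertibly, by a scaling and the addition of a linear function.

We may therefore assume that $G=\max_qG_q$, that $G_0(y,y)=0$, and that $G_q=\min_{j\in J_q}\ell_j$ for disjoint index sets $J_q$, where
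$$\ell_j(y,y')=c_j+\sum_ip_{ji}\,y_i+\sum_ip'_{ji}\,(1-y'_i).$$
Here $c_j$ is an integer, and $p_{ji},p'_{ji}$ are nonnegative integers.

Choose an integer $K\ge4$ with $K\ge\sum_i(p_{ji}+p'_{ji})$ for all $j$. Put $c^*=\max_j|c_j|$ and $H=3K+2c^*$. Then
$$-c^*\le\ell_j\le c^*+K.\tag{2}$$
From now on μ refers to the normalized function. We shall prove that $\varepsilon^*=\varepsilon+\mu/K$, which gives $\nu=D/K$.

### 7.2 The Program

A tie cannot multiply a register by a coefficient. We obtain coefficients by spreading a change over $K$ moves, and tying a second register to the first during the appropriate number of them. Using all cyclic rotations of this arrangement ensures that an uneven spread brings no advantage.

For each $b\in\mathbb Z_3$, the program has:

- *data registers* $X_{b,i}$ of capacity $K$, for $i\in[m]$;
- *meters* $Z_{b,j,\rho}$ of capacity $H$, for every $j$ and every $\rho\in\mathbb Z_K$.

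Fix a map $w_{b,j}$ from $\mathbb Z_K$ to registers that takes the value $X_{b,i}$ exactly $p_{ji}$ times, the value $X_{b+1,i}$ exactly $p'_{ji}$ times, and the value $o$ otherwise.

The operations are the triples $(b,q,k)$ with $k\in[K]$. The index of $(b,q,k)$ is $k$ modulo $K$. The successor relation is
$$(b,q,k)\to(b,q,k+1)\ \text{ for }k<K,\qquad(b,q,K)\to(b+1,q',1)\ \text{ for all }q'.$$
Operation $(b,q,k)$ has the ties $(w_{b,j}(k+\rho),\,Z_{b,j,\rho})$ for all $j\in J_q$ and all ρ. Its pulls are:

- $(Z_{b-1,j,\rho},\,c_j-2K)$ for all $j,\rho$, if $k=1$;
- $(o,0)$, if $1<k<K$;
- $(Z_{b+1,j,\rho},\,-H)$ for all $j,\rho$, if $k=K$.

In these three cases the gain is, respectively, at most $2H$, exactly $0$, and at most $0$. A *$(b,q)$-block* is a sequence of $K$ moves with operations $(b,q,1),\dots,(b,q,K)$.

**Claim 7.3.** *Every scheduled execution has $(\mu/K)$-gain at most $5H$.*

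*Proof.* Call a block *inner* if the execution has a move just before it and a move just after it. The *yield* of an inner block is the sum of the gains of these two moves.

Consider an inner $(b,q)$-block. Let $Ky$ be the contents of $X_b$ at its start, and let $Ky'$ be the contents of $X_{b+1}$ at its end. Number the moves $0,\dots,K+1$, including the two surrounding ones, and write $\Delta^k(r)$ for the change of $r$ in move $k$.

Fix $j\in J_q$ and ρ, and put $Z=Z_{b,j,\rho}$. The total change of $Z$ over these moves is at most $H$. Using the two pulls, then this bound, and then the ties, we get
$$\begin{aligned}\text{yield}&\le\bigl(\Delta^0(Z)-H\bigr)+\bigl(\Delta^{K+1}(Z)+c_j-2K\bigr)\\&\le c_j-\sum_{k=1}^K\bigl(\Delta^k(Z)+2\bigr)\\&\le c_j-\sum_{k=1}^K\Delta^k\bigl(w_{b,j}(k+\rho)\bigr).\end{aligned}$$
Averaging over ρ gives
$$\text{yield}\le c_j-\sum_i\frac{p_{ji}}K\sum_{k=1}^K\Delta^k(X_{b,i})-\sum_i\frac{p'_{ji}}K\sum_{k=1}^K\Delta^k(X_{b+1,i}).$$
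During the block, $X_{b,i}$ falls by at most $Ky_i$, and $X_{b+1,i}$ falls by at most $K(1-y'_i)$. So the yield is at most $\ell_j(y,y')$ for each $j\in J_q$, and hence at most $G(y,y')$.

The vector $y'$ of one block is the vector $y$ of the next. If there are $n$ inner blocks, then closing the resulting sequence into a cycle and using (2) bounds their total yield by
$$(n+1)\mu-G(y^n,y^0)\le n\mu+K+2c^*\le n\mu+H.$$
A positive gain that belongs to no yield comes from a move of index $1$ among the first $K+1$ moves. There are at most two such moves. The total gain is therefore at most $n\mu+5H$, while the execution has at least $nK$ moves. ∎

For the converse, define a state $x[b,q,y,y']$ as follows:

- $X_b=0$, $X_{b+1}=Ky'$, and the registers of $X_{b+2}$ are full;
- $Z_{b,j,\rho}=H-2K-(\ell_j(y,y')-c_j)$ for $j\in J_q$, and $Z_{b,j,\rho}=0$ for $j\notin J_q$;
- all other meters are full.

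These values respect the capacities, since $0\le\ell_j-c_j\le K$.

**Claim 7.4.** *For all $q'$ and $y''$, some $(b+1,q')$-block of proper moves leads from $x[b,q,y,y']$ to $x[b+1,q',y',y'']$ with total gain $G_q(y,y')$.*

*Proof.* In each of the $K$ moves, lower $X_{b+1,i}$ by $y'_i$ and lower $X_{b+2,i}$ by $1-y''_i$. Change each tied meter by the change of its partner minus $2$. The moves are then proper, and for $j\in J_{q'}$ each meter $Z_{b+1,j,\rho}$ falls by $2K+\ell_j(y',y'')-c_j$ in total.

In the first move, also fill $X_b$ and all meters $Z_b$. In the same move, empty all meters $Z_{b+2}$ and the meters $Z_{b+1,j,\rho}$ with $j\notin J_{q'}$. In the last move, fill all meters $Z_{b+2}$. None of these registers is tied during the block, and the final state is as required.

In the first move, the pull of $Z_{b,j,\rho}$ contributes $\ell_j(y,y')$ if $j\in J_q$. Otherwise it contributes $H+c_j-2K\ge c^*+K$. By (2), the gain is $G_q(y,y')$. All other moves have gain $0$. ∎

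### 7.3 Proof of Theorem 7.2

Apply Lemma 6.4 with $B=5H$ and $C=2H$, and then Lemma 6.2 with the same $B$. This gives the graph and ε. By Claim 7.3 and the first parts of both lemmas, $\varepsilon^*\le\varepsilon+\mu/K$.

Now suppose that some protocol keeps the sinks within $\varepsilon+\lambda$ in all stationary runs. Write
$$\Theta[b,q,y,y';q']=\tau_{(b+1,q',1)}\bigl(x[b,q,y,y'],\,\xi_{(b,q,K)}\bigr).$$
Apply the second parts of both lemmas to each move of the block in Claim 7.4. This gives, for every $q''$,
$$\Theta[b+1,q',y',y'';q'']\ge\Theta[b,q,y,y';q']+G_q(y,y')-K\lambda.\tag{3}$$

Take any cycle, repeated three times so that $b$ also returns to its initial value. At each step choose $q$ attaining the maximum in $G$. Summing (3) shows that the mean of $G$ along the cycle is at most $K\lambda$. Since $G(y,y)\ge0$, we also have $\lambda\ge0$. Thus $\mu\le K\lambda$, which proves part 1.

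For part 2, take $\lambda=0$ and put $U(y)=\Theta[2,0,y,y;0]$. Apply (3) along three blocks: a $(0,0)$-block from $y$ to $y$, a $(1,q)$-block from $y$ to $y'$, and a $(2,0)$-block from $y'$ to $y'$. As $G_0(y,y)=0$, we obtain
$$U(y')\ge U(y)+G_q(y,y').$$
This holds for every $q$, so $U$ is a potential. Moreover, $U(y)$ is the response time of one fixed sink at an excess vector that is rational, and can be computed, whenever $y$ is rational. Undoing the normalization completes the proof. ∎

## 8 Uncomputability

### 8.1 Background

Simulating machines by PL maps is a classical technique [14], as is combining the simulation with a contraction [15]. We use a contraction to control every state of the simulation, including states that encode no computation.

We use three standard facts.

- Counter machines can enumerate every recursively enumerable (r.e.) set [17].
- Disjointness of two r.e. sets, given by programs, is $\Pi^0_1$-complete [18].
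- There are disjoint r.e. sets $S_+,S_-$ with no decidable *separator*, that is, no decidable set that contains $S_+$ and is disjoint from $S_-$ [18].

### 8.2 Potentials That Separate

For $n\ge0$, let $I_n=[2^{-n-1},2^{-n}]$, and let $\varphi_n(z)$ be the distance from $z$ to $\mathbb R\setminus I_n$. We shall force a potential to increase across $I_n$ when $n\in S_+$, and to decrease across it when $n\in S_-$.

**Lemma 8.1.** *From programs for r.e. sets $S_+,S_-$, one can compute a $1$-Lipschitz PL map $\Phi:\mathbb R^m\to\mathbb R^m$ with $\Phi(0)=0$, an affine map $\iota:[0,1]\to[-1,1]^m$, and a PL function $F:\mathbb R^m\to\mathbb R$. The functions $f_k=F\circ\Phi^k\circ\iota$, for $k\ge0$, satisfy:*

1. *Each $f_k$ is zero, or $\theta\varphi_n$ with $n\in S_+$, or $-\theta\varphi_n$ with $n\in S_-$, for some $\theta\in(0,1]$.*
2. *Every $n\in S_+$ occurs in the second form, and every $n\in S_-$ occurs in the third.*

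*Proof.* Add to a counter machine a fixed parameter $z\in[0,1]$, a real variable $v$, and four instructions that do not affect its control flow:

- LOAD sets $v$ to $z$;
- DOUBLE sets $v$ to $\min(1,2v)$;
- PLUS and MINUS change nothing.

Program the machine to run forever, enumerating both sets. On finding $n\in S_+$, it executes LOAD, then DOUBLE $n$ times, and then PLUS. On finding $n\in S_-$, it does the same with MINUS. It never decrements an empty counter.

Represent a configuration by the counters, $v$, $z$, and a $0/1$ indicator $e_l$ for each program line $l$. Let $\iota(z)$ be the initial configuration, with empty counters and $v=0$. One step is computed by the following PL map Ψ.

- Each indicator is passed to the successor line, and contributions to the same line are added. A line $l$ that tests a counter with value $t$ passes $\min(e_l,t)$ to its nonzero branch and $e_l-\min(e_l,t)$ to its zero branch.
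- Each counter gains the indicators of the lines that increment it, and loses those of the lines that decrement it.
- The new $v$ is $\sum_l\min(e_l,v_l)$, where $v_l$ is $z$ on LOAD lines, $2v$ on DOUBLE lines, and $v$ elsewhere. The value of $z$ is unchanged.

Let $F$ be the sum of $\max(0,\min(v-e_l/2,\;e_l-v))$ over the PLUS lines, minus the same sum over the MINUS lines.

Along the computation, $F$ vanishes except at PLUS and MINUS lines. At such a line reached for the number $n$, we have $v=\min(1,2^nz)$, so
$$F=\pm\varphi_0(v)=\pm2^n\varphi_n(z).$$
This happens at a step $k\ge n$ that does not depend on $z$.

Both Ψ and $F$ are positively homogeneous. Let $L\ge2$ be an integer Lipschitz constant of Ψ, and put $\Phi=\Psi/L$. Then $f_k=L^{-k}F\circ\Psi^k\circ\iota$, and the lemma holds with $\theta=2^nL^{-k}$. ∎

**Lemma 8.2.** *From programs for r.e. sets $S_+,S_-$, one can compute a PL function $G$ such that:*

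1. *If the sets are disjoint, then $G$ has a potential.*
2. *If $G$ has a continuous potential, then the sets are disjoint. If this potential is also computable, then they have a decidable separator.*

*Proof.* Take $\Phi,\iota,F$ from Lemma 8.1, and put $\kappa=1+2L_F$ for an integer Lipschitz constant $L_F$ of $F$. For $y=(z,c)$ and $y'=(z',c')$ in $[0,1]\times[-1,1]^m$, let $G=\max(G_1,G_2)$, where
$$\begin{aligned}G_1&=-\kappa\,\|(z',c')-(z,\Phi(c))\|,\\G_2&=|F(c)|-|z'-z-F(c)|-\kappa\,\|c'-\iota(z')\|.\end{aligned}$$
The first function advances the simulation at no cost. The second moves $z$ by the current output, collects the distance moved, and restarts the simulation.

*Part 1.* Let $W:\mathbb R\to\mathbb R$ be an indefinite integral of the function that equals $1$ on $I_n$ for $n\in S_+$, equals $-1$ on $I_n$ for $n\in S_-$, and vanishes elsewhere, ignoring endpoints. Then $W$ is $1$-Lipschitz. Define
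$$U(z,c)=\inf_{k\ge0}\Bigl[W\bigl(z+F(\Phi^k(c))\bigr)-\bigl|F(\Phi^k(c))\bigr|\Bigr].$$
Since Φ is $1$-Lipschitz and fixes $0$, the bracketed functions are uniformly bounded on the box and κ-Lipschitz. Hence $U$ is finite and κ-Lipschitz.

We have $U(z,\Phi(c))\ge U(z,c)$, because the left side is an infimum over fewer terms. Therefore $U(y')-U(y)\ge G_1$.

If $f_k(z)\ne0$, then $z$ and $z+f_k(z)$ lie in one interval $I_n$, on which the slope of $W$ is the sign of $f_k(z)$. So every term in the infimum defining $U(z,\iota(z))$ equals $W(z)$. Consequently,
$$\begin{aligned}U(z',c')&\ge W(z')-\kappa\|c'-\iota(z')\|\\&\ge W(z+F(c))-|z'-z-F(c)|-\kappa\|c'-\iota(z')\|\\&\ge U(z,c)+G_2,\end{aligned}$$
where the last step uses the term $k=0$. Thus $U$ is a potential.

*Part 2.* Given a continuous potential $U$, put $W(z)=U(z,\iota(z))$. The map Φ preserves $[-1,1]^m$, and $z+f_k(z)\in[0,1]$. Using $G_1$ for $k$ steps and then $G_2$ once gives
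$$W(z+f_k(z))\ge W(z)+|f_k(z)|.$$

Let $n\in S_+$, and choose $k$ with $f_k=\theta\varphi_n$. From any interior point $z$ of $I_n$, the iterates of $z\mapsto z+\theta\varphi_n(z)$ increase to $2^{-n}$. By continuity, $W(2^{-n})-W(z)\ge2^{-n}-z$. Letting $z$ tend to the left endpoint gives
$$W(2^{-n})-W(2^{-n-1})\ge2^{-n-1}.$$
Symmetrically, this difference is at most $-2^{-n-1}$ for $n\in S_-$. So the sets are disjoint.

If $U$ is computable, approximate the difference to within $2^{-n-2}$, and accept $n$ when the approximation is positive. This decides a separator. ∎

### 8.3 Proof of Theorem 4.3

Given $S_+,S_-$, apply Lemma 8.2 and then Theorem 7.2. For any nominal delays, the resulting graph and integer ε have two properties.

- **(A)** If the sets are disjoint, then $\varepsilon^*=\varepsilon$. By Corollary 5.4, ε-coordination is then solvable.
- **(B)** If some protocol keeps the sinks within ε in all stationary runs, then the sets are disjoint. If the response times of the sinks are computable, then the sets have a decidable separator.

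Set all nominal delays to $1$. Part 1 follows by choosing disjoint sets with no decidable separator. For part 2, solvability is equivalent to disjointness, which gives hardness. Membership in $\Pi^0_1$ is part of Corollary 5.4.

For part 3, let $y,y'\in[1,3]$ and
$$G(y,y')=\max\bigl(-|y'-2y|,\;1-2\,|y'-2y/3|\bigr).$$
The function $\log_3$ is $1$-Lipschitz on $[1,\infty)$ and $2$-Lipschitz on $[2/3,\infty)$. Hence
$$G(y,y')\le\log_32+\log_3y-\log_3y'.$$
Equality holds when $y'$ is $2y$ or $2y/3$, and one of these always lies in $[1,3]$. So there are arbitrarily long paths along which equality holds, and each can be closed into a cycle at bounded cost. Thus $\mu(G)=\log_32$.

By the Gelfond–Schneider theorem, an irrational ratio of logarithms of positive integers is transcendental [19]. Therefore $\varepsilon^*=\varepsilon+\nu\log_32$ is transcendental. ∎

### 8.4 Proof of Theorem 4.4

Start with the acyclic graph satisfying (A) and (B), and let $n$ be its number of agents. Choose integer heights $h(v)\in\{0,\dots,n\}$ that increase along links, with $h(o)=0$ and with all sinks at height $n$. Choose an integer Λ with $2\Lambda>n+2\varepsilon+\gamma$.

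For each original link $(u,v)$, set
$$a_{uv}=a_{vu}=\Lambda\,(h(v)-h(u)).$$
Link every other pair in both directions with nominal delay $\Lambda(n+2)$. Put $T=(\Lambda+1)n+2\varepsilon$, so that $T+\gamma<\Lambda(n+2)$.

Suppose that the sets are disjoint. Run the protocol of Lemma 5.3 on the original links only. Messages are relayed at once along directed paths from the root, so we may take $T_0=(\Lambda+1)n$. All responses occur by $T_0+2\varepsilon=T$.

Conversely, let $P$ be a solution with worst-case response time at most $T+\gamma$. Let $P'$ be the protocol for the acyclic network obtained by suppressing all messages over new links. Compare a stationary run of $P'$ with the stationary run of $P$ that has the same excesses on the original links and excess $0$ on the new ones.

Every nominal delay is at least Λ times the height difference of its endpoints. So no agent $v$ wakes before $\Lambda h(v)$. It follows that a message over a new link cannot reach $v$ before $\Lambda(h(v)+2)$. A message over an original link $(u,v)$ that arrives before this time was sent before $\Lambda(h(u)+2)$. By induction on height, each agent $v$ has the same history in both runs before real time $\Lambda(h(v)+2)$.

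The sinks therefore respond at the same times under $P'$ as under $P$. By (B), the sets are disjoint, and they have a decidable separator if $P$ is computable. Part 1 follows by choosing disjoint sets with no decidable separator. Part 2 follows from the undecidability of disjointness. ∎

**Remark 8.3.** In the instance of Theorem 4.4(1), any solution that is at least as fast as the protocol above is uncomputable. So the prescription to respond as early as timely common knowledge permits [1, 2] cannot in general be carried out by an algorithm when the clock is not shared.

## 9 Results for Practical Models

Theorem 4.3 concerns the exact optimum in continuous time. We now relax each of these two features.

### 9.1 Slack in the Precision

**Theorem 9.1.** *Given any network and a rational $\zeta>0$, one can compute $\varepsilon^*$ to within ζ. One can also construct a computable solution of $(\varepsilon^*+\zeta)$-coordination, in which each agent looks up its rounded measurements in a finite table.*

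*Proof.* Let θ be the reciprocal of a positive integer, and put $D_\theta=(\theta\mathbb Z\cap[-2\theta,1+\theta])^E$. Define shifts and chains in this finite set as before, and compute the maximum mean shift $\varepsilon_\theta$ of a closed chain. The map $d\mapsto(d+2\theta)/(1+3\theta)$ carries $D_\theta$ into $[0,1]^E$, so $\varepsilon_\theta\le(1+3\theta)\varepsilon^*$.

As in Lemma 5.3, compute a table $V:D_\theta\to[0,\varepsilon_\theta]$ satisfying (1) for $\varepsilon_\theta$. Run the protocol of that lemma with each $\psi_e$ rounded down to $\hat\psi_e\in\theta\mathbb Z$, using only explanations whose excess vectors lie in $D_\theta$.

In any run, round the waking times down to $\hat\omega_v\in\theta\mathbb Z$, and put
$$\hat d_e=\hat\psi_e+\hat\omega_v-\hat\omega_u-a_e\qquad\text{for }e=(u,v).$$
Then $-2\theta<\hat d_e-d_e<\theta$, so $(\hat d,\hat\omega)$ is an explanation for every agent. The argument of Lemma 5.3 places the response of $i$ in
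$$T_0+V(\hat d)+(\omega_i-\hat\omega_i)+[0,\varepsilon_\theta].$$
The protocol therefore solves $(\varepsilon_\theta+\theta)$-coordination, and
$$\varepsilon^*\le\varepsilon_\theta+\theta\le(1+3\theta)\varepsilon^*+\theta.$$
Every shift is at most $|I|$, so $\varepsilon^*\le|I|$. It suffices to take $\theta\le\zeta/(3|I|+1)$. ∎

On the network of Theorem 4.3(1), every computable protocol is thus beaten in precision by another computable protocol.

### 9.2 Discrete Time

In the discrete-time variant, all events occur at integer times, so every excess is $0$ or $1$.

**Theorem 9.2.** *In discrete time, deciding solvability of ε-coordination, given a network and an integer ε, is PSPACE-complete. Hardness holds for acyclic networks with all delays in $\{1,2\}$.*

*Proof.* Lemmas 5.2 and 5.3 hold with $\{0,1\}^E$ in place of $[0,1]^E$, with the same proofs. If a violating closed chain exists, then one of length at most $2^{|E|}$ exists. It can be guessed step by step in polynomial space. Membership follows from Savitch's theorem.

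For hardness, let a *rule* on $\{0,1\}^m$ require a given pattern on a given set of coordinates and replace it by another given pattern. Deciding whether given rules lead from $y^{\rm in}$ to $y^{\rm out}$ is PSPACE-hard. Indeed, the rules can express the steps of a polynomial-space Turing machine with a unique accepting configuration.

For a rule $q$ and $y,y'\in[0,1]^m$, let $\pi_q(y,y')$ be the largest of the following quantities: the deviations of $y$ and $y'$ from their respective patterns on the rule's coordinates, and $|y_i-y'_i|$ on the other coordinates. Let $G$ be the maximum of all the functions $-2\pi_q$ and of
$$1-2\|y-y^{\rm out}\|-2\|y'-y^{\rm in}\|.$$
This is a maximum of minima of polynomially many affine functions with polynomially bounded integer coefficients. Hence the construction of Theorem 7.2 takes polynomial time.

Suppose that $y^{\rm out}$ is unreachable. Let $\delta(y)$ be the distance from $y$ to the set of reachable vectors, and put $U=-\min(1,2\delta)$. We check that $U$ is a potential.

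- If $\delta(y)+\pi_q(y,y')<1/2$, then rule $q$ applies to the reachable vector nearest $y$. So $\delta(y')\le\delta(y)+\pi_q(y,y')$, which gives $U(y')-U(y)\ge-2\pi_q$. Otherwise this inequality follows from $U(y')\ge-1$.
- For the last function, use $\delta(y)\ge1-\|y-y^{\rm out}\|$ and $\delta(y')\le\|y'-y^{\rm in}\|$.

Thus $\mu(G)=0$. There is no violating closed chain in $[0,1]^E$, and so there is none in $\{0,1\}^E$.

Suppose that $y^{\rm out}$ is reachable. Then $G$ has positive sum along a cycle of $0/1$ vectors. For this cycle, all states in Claim 7.4 and Lemma 6.4(2) are integral. All excess vectors used in Lemma 6.2(2) then lie in $\{0,1\}^E$. So a discrete-time solution would satisfy (3) with $\lambda=0$ along the cycle, and summing gives a contradiction. ∎

## 10 Deriving Previous Results

For strongly connected networks without a deadline, Lemma 5.3 reduces to a finite optimization problem, of the kind obtained by Halpern, Megiddo and Munshi [5].

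**Corollary 10.1.** *The optimal precision of a strongly connected network is rational and can be computed exactly.*

*Proof.* Here $A_i=I$ for all $i$. So any two vectors of a chain are $i$-shifts of each other, for every $i$.

Suppose that steps $k<l$ of a closed chain use the same agent $i$. Replace them by $i$-steps from $d^{k-1}$ to $d^l$ and from $d^{l-1}$ to $d^k$. This produces two shorter closed chains with the same combined length and shift. One of them has mean shift at least that of the original.

Closed chains with distinct agents therefore suffice in Corollary 5.4. So $\varepsilon^*$ is the maximum of the values of finitely many rational linear programs. ∎

The splitting step fails when agents have different sets of ancestors, since $d^l$ need not be an $i$-shift of $d^{k-1}$. This is what allows a chain to return to the same agent arbitrarily often while carrying out a computation.

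## 11 Discussion and Open Questions

### 11.1 The Role of the Shared Clock

The two levels of the analysis in [1] separate when the shared clock is removed. An exact abstract characterisation remains available, as Lemma 5.3 shows. But no decidable condition on the network captures solvability, and no algorithm implements optimal response in general.

Neither failures nor drift are needed for this. It is enough that agents must act on overlapping but different sets of timing measurements. One-way links force this situation, and on two-way links a deadline can force it too.

By Theorem 9.1, the optimal precision can be approximated although it cannot be compared with a threshold. The joint spectral radius behaves in the same way [16]. The optimal response time at a prescribed precision is harder, since it cannot be approximated within any additive constant.

### 11.2 Open Questions and Further Directions

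Our networks are large and specially designed. It would be useful to identify natural classes of acyclic networks on which an optimal algorithm always exists.

Theorem 4.4 uses unequal nominal delays. We do not know whether it has an analogue for two-way networks of arbitrary topology in which all links are identical.

Finally, our lower bounds use exact local clocks, and the results on uncomputable protocols use delays at the endpoints of their intervals. It remains open whether uncomputability persists when clocks may drift.
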